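\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\vA}{{\mathbf A}}
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\title[Displacement rank of optimal RIP matrices]{The displacement rank of optimal RIP matrices at nearly linear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Pang and Xu proved that a randomly subsampled circulant matrix with a bounded random generator has the restricted isometry property (RIP) of order $s$ when $m\gtrsim s\log^2s\log n$ and $s\lesssim n/\log^4n$. We ask how much shift structure a matrix can keep if the extra logarithms and the restriction on $s$ are to be removed. We prove that every $m\times n$ matrix with $n\ge 2m$, displacement rank $r$, and RIP of order $s\ge2$ with constant $\delta<1$ satisfies
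\[
m\ge c_\delta\, s\log(n/m)\Big(\frac{\log n}{r+\log(n/m)}\Big)^{3/10}.
\]
This applies to every partial circulant matrix whose rows form $r$ intervals, whatever its generator. Conversely, a stack of $C\delta^{-2}\log n$ independent subgaussian circulant matrices, each restricted to the same number of consecutive rows, has the RIP with high probability once $m\ge C\delta^{-2}s\log(en/s)$. Hence, for $2m\le n\le m^{1+o(1)}$, the least displacement rank of a matrix with RIP of optimal order is $\Theta(\log n)$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Compressed sensing}
A vector $x\in\C^n$ is $s$-sparse if at most $s$ of its entries are nonzero. Given $y=\Phi x$ with $\Phi\in\C^{m\times n}$ and $m<n$, one usually tries to find such a vector by solving
\[
(P_1)\qquad \min_z\|z\|_1\quad\text{subject to}\quad \Phi z=y .
\]
The standard sufficient condition for success is stated in terms of
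\[
\delta_s(\Phi):=\sup\big\{\,|\|\Phi x\|_2^2-1| : x\text{ is $s$-sparse},\ \|x\|_2=1\big\},\qquad 1\le s\le n .
\]
We say that $\Phi$ has the RIP of order $s$ with constant $\delta$ if $\delta_s(\Phi)\le\delta$. At fixed $\delta<1$ and for $s\ge2$, this requires $m\gtrsim s\log(en/s)$, and Gaussian matrices attain the bound \cite{FR}. Thus, for $n\ge2m$, the optimal order of the RIP is $s\asymp m/\log(n/m)$. In particular, $n/2$ Gaussian rows handle sparsity proportional to $n$.

Matrices built from convolutions are much cheaper to store and to apply. This paper studies whether they can be as good.

\subsection{Related work}
We index coordinates by $\Z_n=\{0,\dots,n-1\}$. For $\xi\in\C^n$ and a multiset $\Omega$ of $m$ elements of $\Z_n$, put
\[
\vA_\xi=(\xi_{t-u})_{t,u\in\Z_n},\qquad \Phi_\xi=\frac1{\sqrt m}P_\Omega\vA_\xi ,
\]
where $P_\Omega$ keeps the coordinates in $\Omega$. For a subgaussian generator and any fixed set $\Omega$, Krahmer, Mendelson and Rauhut \cite{KMR} obtained the RIP from $m\gtrsim s\log^2s\log^2n$ rows. Eftekhari, Yap, Rozell and Wakin \cite{EYRW} proved the same bound for random block diagonal matrices acting on Fourier-sparse vectors. For random $\Omega$, Mendelson, Rauhut and Ward \cite{MRW} gave better bounds for recovery without the RIP. Huang, Pang and Xu \cite{HPX} then combined \cite{KMR} with the theorem of Haviv and Regev \cite{HR}. For a bounded i.i.d.\ generator and random $\Omega$, they obtained the RIP when
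\begin{equation}\label{eq:hpx}
m\gtrsim s\log^2s\log n\qquad\text{and}\qquad s\lesssim n/\log^4n .
\end{equation}
For subsampled flat unitary matrices, the bound of \cite{HR} has recently been lowered to $s\log(2s)\log(2en/s)$ by Burstein, Iosevich and Krause \cite{BIK}. Ailon and Rauhut \cite{AR} constructed fast matrices with the optimal number of rows for $s$ up to about $\sqrt n$.

Some restriction on $s$ is easily seen to be needed in the i.i.d.\ model. Averaging over shifts shows that $n^{-1/2}\vA_\xi$ inherits the RIP of $\Phi_\xi$. Testing it on a truncated eigenvector gives $s\lesssim n/\log n$ for a Gaussian generator. This argument depends on the distribution of $\xi$, and it says nothing when the spectrum of $\vA_\xi$ is flat. Likewise, the lower bounds in \cite{BLM,BLLMR} concern randomly chosen Fourier or Walsh rows.

The closest deterministic result we know is Bourgain's example, presented in the appendix of \cite{GMPT}. Any fixed proportion of the first $n=2^k$ Walsh functions contains a coset of size $\gtrsim\log n$, so the $L_1$ and $L_2$ norms are not uniformly equivalent on its span. In other groups, parallelepipeds play the role of cosets \cite{FP}. These arguments apply to spaces spanned by characters, and the kernel of a Toeplitz matrix is in general not such a space. We know of no published improvement on $m\gtrsim s\log(en/s)$ that holds for all Toeplitz matrices.

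\subsection{Main results}
Let $S$ be the cyclic shift, $(Sx)(t)=x(t-1)$. We measure shift structure by the following version of the displacement rank of \cite{KKM}:
\[
r(\Phi):=\min_{B\in\C^{m\times m}}\operatorname{rank}(\Phi S-B\Phi).
\]
Multiplying a row of $\vA_\xi$ by $S$ gives the preceding row. Hence $r(\Phi_\xi)\le r$ whenever $\Omega$ is a union of $r$ intervals, and the same holds if each interval has its own generator. For partial Toeplitz and Hankel matrices the bound is $r+1$, because of one boundary column. Vandermonde matrices $(z_j^t)_{j,t}$ have $r(\Phi)\le1$. Invertible preconditioning on the left does not change $r(\Phi)$.

Our first result holds for every matrix, with no randomness involved.

\begin{theorem}\label{th:lower}
Let $0<\delta<1$, $s\ge2$ and $n\ge2m$. If $\Phi\in\C^{m\times n}$ satisfies $\delta_s(\Phi)\le\delta$ and $r(\Phi)\le r$, then
\[
m\ge c_\delta\, s\log(n/m)\Big(\frac{\log n}{r+\log(n/m)}\Big)^{3/10},
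\]
where $c_\delta>0$ depends only on $\delta$.
\end{theorem}

So if $s=n^{1-o(1)}$, $m\le n/2$, and the rows form $o(\log n)$ intervals, then no generator allows \eqref{eq:hpx} to be replaced by $m\asymp s\log(en/s)$. The second result shows that logarithmically many convolutions do achieve this, at every sparsity.

\begin{theorem}\label{th:upper}
Let $n\ge3$, $1\le N\le n$ and $m=aN$. Let $\xi^1,\dots,\xi^a\in\R^n$ have jointly independent $L$-subgaussian entries of mean $0$ and variance $1$. With $I=\{0,\dots,N-1\}$, put
\[
\Phi=\frac1{\sqrt m}\begin{pmatrix}P_I\vA_{\xi^1}\\ \vdots\\ P_I\vA_{\xi^a}\end{pmatrix},\qquad\text{so that } r(\Phi)\le a .
\]
There is a constant $C_L$ such that, if $0<\delta<1$, $1\le s\le n$,
\[
a\ge C_L\delta^{-2}\log n\qquad\text{and}\qquad m\ge C_L\delta^{-2}s\log(en/s),
\]
then $\delta_s(\Phi)\le\delta$ with probability at least $1-1/n$.
\end{theorem}

For $a\asymp\log n$, blockwise FFTs apply this matrix in $O(n\log n)$ operations after preprocessing. Together, the two theorems determine the order of the displacement rank that optimality requires.

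\begin{corollary}\label{co:sharp}
Fix $0<\delta<1$, and let $A$ be sufficiently large in terms of $\delta$. There are $c,C>0$, depending on $\delta$ and $A$, such that the following holds for $m\ge C$ and $2m\le n\le m^{1+c}$. With $s=\lceil m/(A\log(n/m))\rceil$,
\[
c\log n\le\min\{r(\Phi):\Phi\in\C^{m\times n},\ \delta_s(\Phi)\le\delta\}\le C\log n .
\]
\end{corollary}

When $n/m$ is bounded, the obstruction lies in the kernel, so it affects recovery as well as the RIP. For a subspace $V\subset\C^n$, write
\[
V_\ell:=\{v: S^hv\in V\text{ for }0\le h\le\ell\}.
\]

\begin{theorem}\label{th:kernel}
Let $n\ge2$ and $\ell\ge1$, and suppose that $\dim V_\ell\ge\ell$.
\begin{enumerate}
\item[(i)] There is a nonzero $x\in V$ with
\[
\|x\|_1\le C\sqrt n\Big(\frac{n}{\ell\log n}\Big)^{3/20}\|x\|_2,
\]
where $C$ is absolute.
\item[(ii)] If $\ell\ge\alpha n$ and $n$ is large in terms of $\alpha>0$, there are $x\in V$ and $T\subset\Z_n$ with $|T|\le n/(\log n)^{1/10}$ and $\|x_T\|_1>\|x_{T^c}\|_1$.
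\end{enumerate}
\end{theorem}

If $n\ge2m$ and $r(\Phi)\le r$, then $V=\ker\Phi$ satisfies $\dim V_\ell\ge\ell$ for $\ell=\lfloor n/(2r+2)\rfloor$, by Lemma \ref{le:basic}. In (ii), $-x_{T^c}$ then has the same measurements as $x_T$ and a smaller $\ell_1$ norm. Hence, for large $n$ and \emph{every} Toeplitz matrix with at most $n/2$ rows, $(P_1)$ fails on some vector in $\C^n$ with at most $n/(\log n)^{1/10}$ nonzero entries.

Theorem \ref{th:kernel} also gives information on arbitrary row sets.

\begin{corollary}\label{co:rows}
Let $\xi\in\C^n$ and $\Omega$ be arbitrary, with $\delta_s(\Phi_\xi)\le\delta<1$. Suppose that, for some $\ell\ge1$, either $\Omega$ misses $2\ell$ consecutive indices, or $n^{-1/2}\vA_\xi$ has $\ell$ eigenvalues of modulus at most $\frac12\sqrt{1-\delta}$. Then
\[
s\le \frac{Cn}{1-\delta}\Big(\frac n{\ell\log n}\Big)^{3/10}.
\]
\end{corollary}

The second alternative is a deterministic counterpart, for sparse vectors, of \cite[Proposition 3.1]{HPX}, where a single small eigenvalue is used to violate the isometry on a dense vector.

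For the lower bounds, we attach to many frequencies a wave packet that $\Phi$ nearly annihilates. The envelopes of these packets can be drawn from a set of size about $\exp(O(r+\log(n/m)))$. One envelope therefore recurs on a large Hilbert cube of frequencies. Adding those packets multiplies the envelope by a Riesz product, which concentrates it. This last step is the idea behind \cite{FP,GMPT}. For Theorem \ref{th:upper}, we decouple as in \cite{KMR} and then use a transportation argument in place of covering number estimates.

\begin{remark}
We do not claim that the exponent $3/10$ is optimal. Theorem \ref{th:lower} improves on the classical bound only when $r+\log(n/m)$ is small compared with $\log n$. In particular, it does not decide the least displacement rank when $n/m$ is a fixed power of $m$. Nor does it exclude an optimal partial circulant matrix with a spectrally flat generator and scattered rows.
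\end{remark}

\section{Preliminaries}

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Fourier transforms are unitary. On a cyclic group $\Z_\ell$ we put $\chi_\theta(t)=e^{2\pi i\theta t/\ell}$.

\begin{definition}
For a random variable $X$, let $\|X\|_{\psi_2}=\inf\{t>0:\E e^{|X|^2/t^2}\le2\}$. We call $X$ $L$-subgaussian if $\|X\|_{\psi_2}\le L$.
\end{definition}

Besides the inequalities of Hoeffding and Bernstein, we use three known results from probability.

\begin{theorem}[Decoupling, {\cite[Theorem 8.11]{FR}}]\label{th:dec}
Let $(\xi_j)$ be a finite sequence of independent centered variables and $(\xi_j')$ an independent copy. For vectors $x_{jk}$ in a finite-dimensional space and a convex function $f$,
\[
\E f\Big(\sum_{j\ne k}\xi_j\xi_kx_{jk}\Big)\le\E f\Big(4\sum_{j,k}\xi_j\xi'_kx_{jk}\Big).
\]
\end{theorem}

\begin{theorem}[Talagrand's comparison theorem, see {\cite[Section 8.6]{Ver}}]\label{th:comp}
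Let $\Theta$ be a bounded map into a real Euclidean space, and let $g$ be a standard Gaussian vector in that space. Suppose that a separable process satisfies $\|X_z-X_{z'}\|_{\psi_2}\le\|\Theta(z)-\Theta(z')\|_2$, with $X_0=0$ and $\Theta(0)=0$. Then, for $p\ge1$,
\[
\big\|\sup_z|X_z|\big\|_{L^p}\lesssim\E\sup_z\langle g,\Theta(z)\rangle+\sqrt p\,\sup_z\|\Theta(z)\|_2 .
\]
\end{theorem}

\begin{theorem}[Talagrand's transportation inequality, \cite{Tal}]\label{th:transport}
Suppose that the law of a random vector $G$ has finite relative entropy $D$ with respect to the standard Gaussian law. Then there is a standard Gaussian vector $G'$, which is a function of $G$, with $\E\|G-G'\|_2^2\le2D$.
\end{theorem}

The function is the successive monotone rearrangement of the coordinates. It depends measurably on the law of $G$, so the theorem can be applied conditionally.

We also need two elementary lemmas.

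\begin{lemma}\label{le:basic}
Let $\Phi\in\C^{m\times n}$. Then $(\ker\Phi)_\ell$ has codimension at most $m+\ell\, r(\Phi)$. If $\delta_s(\Phi)\le\delta<1$, then $\|\Phi\|_F^2\le2n$ and
\begin{equation}\label{eq:rip}
\sqrt{1-\delta}\,\|x\|_2\le\|\Phi x\|_2+3\|x\|_1/\sqrt s\qquad\text{for all }x\in\C^n .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta=\Phi S-B\Phi$ have rank $r(\Phi)$. If $\Phi v=0$ and $\Delta S^hv=0$ for $0\le h<\ell$, then induction gives $\Phi S^hv=0$ for $0\le h\le\ell$. This proves the first claim. The second holds because each column has squared norm at most $2$.

For \eqref{eq:rip}, split $x=x_0+x_1+\cdots$ into blocks of $s$ entries in order of decreasing modulus. Then $\sigma:=\sum_{j\ge1}\|x_j\|_2\le\|x\|_1/\sqrt s$. Now use $\|x\|_2\le\|x_0\|_2+\sigma$ and $\sqrt{1-\delta}\|x_0\|_2\le\|\Phi x\|_2+\sqrt2\sigma$.
\end{proof}

The next lemma combines Szemer\'edi's cube lemma \cite{Sz} with a Riesz product.

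\begin{lemma}\label{le:cube}
Let $\Lambda\subset\Z_\ell$ have density at least $\sigma>0$, and let $d\ge1$ satisfy $2^d\log(3/\sigma)\le\log\ell$. Then there are a set $Q\subset\Lambda$ of size $2^d$ and a random polynomial $F=\sum_{\theta\in Q}\zeta_\theta\chi_\theta$ such that:
\begin{enumerate}
\item[(a)] $|\zeta_\theta|=1$, and $\E\zeta_\theta\overline{\zeta_{\theta'}}=0$ for $\theta\ne\theta'$;
\item[(b)] for each $t$, $|F(t)|$ is a product of $d$ independent copies of $|1+\omega|$, with $\omega$ uniform on the unit circle. In particular, $\E|F(t)|=(4/\pi)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Count the tuples $(\theta_0,h_1,\dots,h_d)$ for which $\theta_0+\sum_i\epsilon_ih_i\in\Lambda$ for all $\epsilon\in\{0,1\}^d$. The sets $\Lambda\cap(\Lambda-h)$ have average density at least $\sigma^2$. By induction on $d$ and Jensen's inequality, there are at least $\sigma^{2^d}\ell^{d+1}>3^d\ell^d$ such tuples. At most $3^d\ell^d$ tuples satisfy a nontrivial relation $\sum_ic_ih_i=0$ with $c_i\in\{0,\pm1\}$. So for some tuple the $2^d$ points are distinct. Let $Q$ be the set of these points, and take $F=\chi_{\theta_0}\prod_i(1+\omega_i\chi_{h_i})$ with independent copies $\omega_i$ of $\omega$.
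\end{proof}

\section{Proofs of Theorems \ref{th:lower} and \ref{th:kernel}}

We start with the kernel theorem, which will settle Theorem \ref{th:lower} for bounded $n/m$. Both proofs use the numerical fact $\log_2(\pi^2/8)>0.302$.

\begin{proof}[Proof of Theorem \ref{th:kernel}]
Put $K=\ell\log n/n$ and let $C_0$ be a large absolute constant. We may assume $K\ge2C_0$, since otherwise (i) follows from the Cauchy--Schwarz inequality. As $K\le\log n$, this makes $n$ large. Let $d\ge1$ be the largest integer with $C_02^dd^2\le K$, so that $2^d\gtrsim K/\log^2K$. Set
\[
\eta=2^{-d}/6,\quad q=d+2,\quad J=\lfloor\ell/q\rfloor,\quad\lambda=n/J,\quad\Gamma=\lceil4\lambda\rceil .
\]
Since $\ell\ge K\ge10q$, we have $J\ge\ell/(2q)$ and $\Gamma\le10qn/\ell\le\log n$.

\emph{Step 1: a filter.} For $\theta\in\Z_n$, let $B_\theta=\big(J^{-1}\sum_{0\le h<J}\chi_\theta(h)S^h\big)^q$. This is a polynomial in $S$ of degree at most $\ell$, so it maps $V_\ell$ into $V$. It multiplies the Fourier coefficient at $\gamma$ by $\beta(\gamma-\theta)$, where
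\[
|\beta(\gamma)|=\Big|\frac{\sin(\pi J\gamma/n)}{J\sin(\pi\gamma/n)}\Big|^q .
\]
Let $|\gamma|$ denote the cyclic distance to $0$. We have $|\beta(\gamma)|\ge(2/\pi)^q$ for $|\gamma|\le\lambda/2$, and $|\beta(\gamma)|\le(\lambda/(2|\gamma|))^q$ for $\gamma\ne0$. Therefore
\[
\frac{\sum_{|\gamma|>\Gamma}|\beta(\gamma)|^2}{\sum_\gamma|\beta(\gamma)|^2}\le\frac{8\lambda\,8^{-2q}}{(\lambda/2)(2/\pi)^{2q}}\le16\cdot5^{-2q}\le\eta^2 .
\]
Rescale $B_\theta$ so that $\sum_\gamma|\beta(\gamma)|^2=1$.

\emph{Step 2: wave packets in $V$.} Let $u_1,\dots,u_k$ be an orthonormal basis of $V_\ell$, and put $\nu(\gamma)=\sum_i|\widehat u_i(\gamma)|^2$. Then $0\le\nu\le1$ and $\sum_\gamma\nu(\gamma)=k\ge\ell$. Define
\[
E_\theta=\sum_i\|B_\theta u_i\|_2^2=\sum_\gamma|\beta(\gamma-\theta)|^2\nu(\gamma),
\]
and let $E'_\theta$ be the part of the last sum with $|\gamma-\theta|>\Gamma$. We have $E_\theta\le1$, $\sum_\theta E_\theta=k$ and $\sum_\theta E'_\theta\le\eta^2k$. The frequencies with $E'_\theta\ge2\eta^2E_\theta$ contribute at most $k/2$ to $\sum_\theta E_\theta$. So at least $\ell/2$ frequencies satisfy $E'_\theta<2\eta^2E_\theta$.

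For each of them, some $B_\theta u_i$ is nonzero and has less than a fraction $2\eta^2$ of its energy outside $\theta+[-\Gamma,\Gamma]$. A multiple $w_\theta\in V$ of this vector satisfies $\|w_\theta-\chi_\theta W_\theta\|_2\le2\eta$, where $W_\theta$ is a unit vector with spectrum in $[-\Gamma,\Gamma]$.

\emph{Step 3: a common envelope.} The unit vectors with spectrum in $[-\Gamma,\Gamma]$ have an $\eta$-net of size at most $(3/\eta)^{4\Gamma+2}$. Choose the net point $W$ that is closest to the most $W_\theta$, and thin out the corresponding frequencies greedily. We obtain a set $\Lambda\subset\Z_n$ with mutual distances greater than $2\Gamma$ such that
\[
\|w_\theta-\chi_\theta W\|_2\le3\eta\quad(\theta\in\Lambda),\qquad
\frac{|\Lambda|}n\ge\sigma:=\frac{\ell}{2n}\cdot\frac{(\eta/3)^{4\Gamma+2}}{4\Gamma+1}.
\]
Here $\log(3/\sigma)\lesssim d^2n/\ell$, so Lemma \ref{le:cube} applies in $\Z_n$ if $C_0$ is large. Put $x=\sum_{\theta\in Q}\zeta_\theta w_\theta\in V$. The vectors $\chi_\theta W$, $\theta\in Q$, have disjoint spectra. Hence
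\begin{equation}\label{eq:err}
\|FW\|_2=2^{d/2},\qquad\|x-FW\|_2\le3\eta2^d=\tfrac12 .
\end{equation}
It follows that $\|x\|_2\ge2^{d/2}/2$ always, while $\E\|x\|_1\le((4/\pi)^d+\frac12)\sqrt n$. Some realization therefore satisfies
\[
\|x\|_1\le3(8/\pi^2)^{d/2}\sqrt n\,\|x\|_2\lesssim K^{-3/20}\sqrt n\,\|x\|_2 .
\]
This proves (i).

\emph{Step 4: proof of (ii).} Now $K\ge\alpha\log n$, so $d\to\infty$ with $n$. Let $T=\{t:|F(t)|>e^{0.384d}\}$. Since $\|F\|_2^2=2^dn$, we have $|T|\le2^{-0.107d}n\le n/(\log n)^{1/10}$ for large $n$.

Reweight the law of $Y=|1+\omega|$ by the density $Y/\E Y$. Under the new law, $\log Y$ has mean
\[
\int_0^{\pi/2}\cos u\,\log(2\cos u)\,du=2\log2-1>0.386 .
\]
The law of large numbers gives $\E\,|F(t)|\mathbf 1_{t\notin T}=o((4/\pi)^d)$, uniformly in $t$. Consequently
\[
\E\big(\|(FW)_T\|_1-\|(FW)_{T^c}\|_1\big)=(1-o(1))(4/\pi)^d\|W\|_1 .
\]
We have $\|W\|_1\ge1/\|W\|_\infty\ge\sqrt{n/(2\Gamma+1)}$ and $\Gamma\le10(d+2)/\alpha$. So the right side exceeds $\sqrt n$ for large $d$. By \eqref{eq:err}, replacing $FW$ by $x$ changes the left side by at most $\sqrt n/2$. Some realization of $x$ and $T$ thus satisfies (ii).
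\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rows}]
In the first case take $V=\ker\Phi_\xi$. Then $V_\ell$ consists of the vectors $v$ for which $\vA_\xi v$ vanishes on $\Omega-\{0,\dots,\ell\}$. This set has at most $n-\ell$ elements, so $\dim V_\ell\ge\ell$. Insert the vector from Theorem \ref{th:kernel}(i) into \eqref{eq:rip}.

In the second case, the identity $\frac1n\sum_{h}\|\Phi_\xi S^hx\|_2^2=\frac1n\|\vA_\xi x\|_2^2$ gives $\delta_s(n^{-1/2}\vA_\xi)\le\delta$. Let $V$ be spanned by the characters belonging to the small eigenvalues, so that $V_\ell=V$. Use Theorem \ref{th:kernel}(i) and apply \eqref{eq:rip} to $n^{-1/2}\vA_\xi$.
\end{proof}

To gain the factor $\log(n/m)$ in Theorem \ref{th:lower}, the envelope must itself be sparse and must come from a short list. The following proposition provides such envelopes.

\begin{prop}\label{pr:sparse}
For $0<\eta<1$ there is $C_1=C_1(\eta)\ge1$ with the following property. Let $D\ge1$, and let $k,b$ be positive integers with $k\log(b/(4k))\ge C_1D$. Then there is a set $\mathcal D$ of at most $(2b/k)^{2k}$ unit $2k$-sparse vectors in $\R^b$ such that every complex matrix $X$ with $b$ columns and
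\[
\|X\|_F^2\le32b,\qquad\|X\|_*^2\le32bD
\]
satisfies $\|Xw\|_2\le\eta$ for some $w\in\mathcal D$.
\end{prop}
\begin{proof}
Choose $k$ disjoint groups of $q=\lfloor b/k\rfloor\ge b/(2k)$ coordinates. Let $\mathcal W$ consist of the vectors with one entry $\pm1$ in each group and zeros elsewhere. Let $\mathcal D$ consist of the normalized nonzero differences of elements of $\mathcal W$.

Write $X=X_0+X_1$, where $X_0$ keeps the $j=\lceil(64/\eta)^2D\rceil$ largest singular values. Then $\|X_1\|_F^2\le\|X\|_*^2/j$. For uniform $w\in\mathcal W$ we have $\E\|X_iw\|_2^2\le\|X_i\|_F^2/q$. By Markov's inequality, at least half of $\mathcal W$ satisfies
\[
\|X_0w\|_2\le16\sqrt k,\qquad\|X_1w\|_2\le16\sqrt{kD/j}\le\eta\sqrt k/4 .
\]
The ball of radius $16\sqrt k$ in the range of $X_0$ is covered by $(1+128/\eta)^{2j}$ balls of radius $\eta\sqrt k/4$. Hence there is $\mathcal W'\subset\mathcal W$, of relative size at least $\frac12(1+128/\eta)^{-2j}$, such that $\|X(w-w')\|_2\le\eta\sqrt k$ for all $w,w'\in\mathcal W'$.

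The proportion of $\mathcal W$ that agrees with a fixed $w'$ on at least $k/2$ groups is at most
\[
2^k(2q)^{-k/2}\le(b/(4k))^{-k/2}\le e^{-C_1D/2}.
\]
For large $C_1$, two elements of $\mathcal W'$ must therefore differ on more than $k/2$ groups. Their difference has norm at least $\sqrt k$, and its normalization is the required vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put
\[
R=n/m,\qquad r'=r+\log R,\qquad K=\log n/r',\qquad\eta=\tfrac12\sqrt{1-\delta}.
\]
Let $C_1=C_1(\eta)$, and let $R_0$ and $K_0$ be large in terms of $\delta$. Implied constants may depend on $\delta$. We must show that $s\lesssim K^{-3/10}m/\log R$.

\emph{Case 1: $K\le K_0$.} It is enough to prove the classical bound $s\lesssim m/\log R$. For $R<R_0$ it follows from $s\le m$. For $R\ge R_0$, take $k=\lceil2C_1m/\log R\rceil$, so that $n/(4k)\ge\sqrt R$. Proposition \ref{pr:sparse}, with $X=\Phi$, $b=n$ and $D=m$, shows that $2k>s\ge2$. Thus $k\ge2$ and $s\le4(k-1)\le8C_1m/\log R$.

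In the remaining cases $K>K_0$. Then $n\ge2^{K_0}$, $r'\le\log n/K_0$ and $m\ge n^{1-1/K_0}$.

\emph{Case 2: $K>K_0$ and $R<R_0$.} Apply Theorem \ref{th:kernel}(i) to $\ker\Phi$ with $\ell=\lfloor n/(2r+2)\rfloor\gtrsim n/r'$. Then \eqref{eq:rip} gives $s\lesssim nK^{-3/10}$, and $n\lesssim m/\log R$.

\emph{Case 3: $K>K_0$ and $R\ge R_0$.} Let $\ell=\lfloor m/r'\rfloor$ and $b=\lfloor n/(2\ell)\rfloor$. Then
\[
\ell\ge\frac m{2r'}\ge\sqrt n,\qquad\frac{Rr'}4\le\frac n{4\ell}\le b\le Rr' .
\]
We use the characters $\chi_\theta$ of $\Z_\ell$, viewed as $\ell$-periodic functions on $\{0,\dots,n-1\}$. Let $U_\theta$ be the $n\times b$ matrix with columns $\ell^{-1/2}\chi_\theta\mathbf 1_{[2j\ell,\,2j\ell+\ell)}$, $0\le j<b$. The columns of all the $U_\theta$ together form an orthonormal system. Put
\[
B_\theta=\frac1\ell\sum_{0\le h<\ell}\chi_\theta(h)S^h,\qquad X_\theta=\Phi B_\theta U_\theta .
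\]
Let $\Pi$ be the orthogonal projection whose kernel is $(\ker\Phi)_\ell$. Its rank is at most $m+r\ell\le2m$. Since $\Phi B_\theta$ vanishes on $(\ker\Phi)_\ell$, we have $X_\theta=(\Phi B_\theta)(\Pi U_\theta)$. By orthogonality,
\[
\frac1\ell\sum_\theta\|\Phi B_\theta\|_F^2=\frac{\|\Phi\|_F^2}\ell\le8b,\qquad
\frac1\ell\sum_\theta\|\Pi U_\theta\|_F^2\le\frac{2m}\ell\le4r' .
\]
So for at least half of the $\theta$ we have $\|\Phi B_\theta\|_F^2\le32b$ and $\|\Pi U_\theta\|_F^2\le16r'$. For these $\theta$,
\[
\|X_\theta\|_F^2\le32b,\qquad\|X_\theta\|_*^2\le32b\cdot16r' .
\]

Take $k=\lceil32C_1r'/\log R\rceil$. Since $r'\ge\log R$, we have $k\le C_2r'/\log R$ with $C_2=32C_1+1$. For large $R_0$ we also have $b/(4k)\ge\sqrt R$ and $2b/k\le R^2$. Thus Proposition \ref{pr:sparse} applies with $D=16r'$, and $|\mathcal D|\le e^{4C_2r'}$. By the pigeonhole principle, there are a unit $2k$-sparse vector $w$ and a set $\Lambda\subset\Z_\ell$ of density at least $\frac12e^{-4C_2r'}$ such that
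\[
\|X_\theta w\|_2\le\eta\qquad\text{for all }\theta\in\Lambda .
\]
For large $K_0$, Lemma \ref{le:cube} applies to $\Lambda$ with some $d\ge1$ satisfying $2^d\gtrsim K$.

Let $\psi=\ell^{-3/2}\mathbf 1_{[0,\ell)}*\mathbf 1_{[0,\ell)}$, with the convolution taken on $\Z$. This function is nonnegative and supported in $[0,2\ell)$, and $\psi(t)+\psi(t+\ell)=\ell^{-1/2}$ for $0\le t<\ell$. Since $2b\ell\le n$, no shift wraps around, and
\[
B_\theta U_\theta w=\chi_\theta W,\qquad\text{where } W=\sum_jw_j\psi(\cdot-2j\ell).
\]
The vector $x=FW$ therefore satisfies
\begin{align*}
\|x\|_2^2&=\sum_{0\le t<\ell}|F(t)|^2\big(\psi(t)^2+\psi(t+\ell)^2\big)\ge2^{d-1},\\
\E\|\Phi x\|_2^2&=\sum_{\theta\in Q}\|X_\theta w\|_2^2\le2^d\eta^2,\\
\E\|x\|_1&=(4/\pi)^d\sqrt\ell\,\|w\|_1\le(4/\pi)^d\sqrt{2k\ell}.
\end{align*}
Taking expectations in \eqref{eq:rip} gives $(\sqrt2-1)\eta\,2^{d/2}\le3(4/\pi)^d\sqrt{2k\ell/s}$. Hence
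\[
s\lesssim k\ell\,(8/\pi^2)^d\lesssim K^{-3/10}m/\log R .\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{th:upper} and Corollary \ref{co:sharp}}

Let $\Sigma$ be the set of $s$-sparse unit vectors in $\R^n$. For a real matrix, the supremum defining $\delta_s$ may be taken over $\Sigma$.

We first prove a Gaussian estimate in which weights are chosen after the Gaussian vectors have been seen. We reveal the vectors in order of decreasing weight and pay for all the choices from one entropy budget. The same ordering principle appears, with a different mechanism, in \cite{BIK}.

\begin{prop}\label{pr:gauss}
Let $H=H_1\oplus\dots\oplus H_M$, $M\ge2$, be an orthogonal sum of real Euclidean spaces, and let $g=(g_\gamma)$ be a standard Gaussian vector in $H$. For a linear map $\Psi:\R^n\to H$, put
\[
\rho=\sup_{z\in\Sigma}\|\Psi z\|_2,\qquad\kappa=\max_{\gamma,u}\|(\Psi e_u)_\gamma\|_2,\qquad
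Z=\sup_{z\in\Sigma}\ \sup_{\lambda\in\R_+^M,\ \|\lambda\|_2\le1}\ \sum_\gamma\lambda_\gamma\langle g_\gamma,(\Psi z)_\gamma\rangle .
\]
Then $\E Z\lesssim\rho\sqrt{\log M}+\kappa\sqrt{s\log(en/s)}$.
\end{prop}
\begin{proof}
Let $Z_0$ be the same supremum with all $\lambda_\gamma\in\{0,1/M,\dots,1\}$. Rounding $\lambda$ down leaves a nonnegative remainder of norm at most $M^{-1/2}$. Hence $Z\le Z_0+M^{-1/2}Z$, and so $Z\le4Z_0$.

Let $\lambda=\lambda(g)$ attain $Z_0$. List the indices as $\gamma_1,\dots,\gamma_M$ so that $\mu_j:=\lambda_{\gamma_j}$ is nonincreasing, breaking all ties by a fixed rule. Put $G_j=g_{\gamma_j}$. Let $\mathcal F_j$ be generated by the labels $(\gamma_i,\mu_i)$ with $i\le j$ and the vectors $G_i$ with $i<j$. Let $D_j$ be the relative entropy of the conditional law of $G_j$ given $\mathcal F_j$, with respect to the standard Gaussian law on $H_{\gamma_j}$. We claim that
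\begin{equation}\label{eq:budget}
\E\sum_{j:\,\mu_j>0}\mu_j^2D_j\le6\log M .
\end{equation}

Fix $0<t<1$ and let $\tau=\tau(t)$ be the number of $j$ with $\mu_j^2>t$. By the ordering, $\{j\le\tau\}=\{\mu_j^2>t\}\in\mathcal F_j$. Consider the record
\[
(\gamma_1,\mu_1),\ G_1,\ \dots,\ (\gamma_\tau,\mu_\tau),\ G_\tau,\ \mathrm{stop}.
\]
We compare its law with a reference law. Under the reference law, each step chooses uniformly among the $M(M+1)$ labels and the symbol stop, and each label is followed by a fresh standard Gaussian vector in the corresponding space. There are at most $M^3$ choices per step.

For any fixed distinct indices, the corresponding components of $g$ are independent standard Gaussian vectors. Requiring in addition that these indices, with prescribed weights, be the selected ones can only lower the probability of an event. So the law of the record has density at most $M^{3(\tau+1)}$ with respect to the reference law. Apply the chain rule for relative entropy and discard the nonnegative terms that come from the labels and the stop symbol. This gives
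\[
\E\sum_{j\le\tau(t)}D_j\le3\,\E(\tau(t)+1)\log M .
\]
Integrating over $t\in(0,1)$ proves \eqref{eq:budget}, because $\int_0^1\tau(t)\,dt=\sum_j\mu_j^2\le1$.

In the sums below we omit the indices with $\mu_j=0$. Apply Theorem \ref{th:transport} conditionally on $\mathcal F_j$. We obtain a vector $G_j'$, determined by $\mathcal F_j$ and $G_j$, which is standard Gaussian given $\mathcal F_j$ and satisfies $\E(\|G_j-G_j'\|_2^2\mid\mathcal F_j)\le2D_j$. Define $Y\in\R^n$ by $Y_u=\sum_j\mu_j\langle G'_j,(\Psi e_u)_{\gamma_j}\rangle$. By the Cauchy--Schwarz inequality,
\[
Z_0\le\rho\Big(\sum_j\mu_j^2\|G_j-G_j'\|_2^2\Big)^{1/2}+\max_{|T|=s}\|Y_T\|_2 .
\]
By \eqref{eq:budget}, the first term has expectation at most $\rho\sqrt{12\log M}$.

Each $Y_u$ is a sum of conditionally Gaussian martingale differences whose conditional variances add up to at most $\kappa^2$. Thus $\E e^{tY_u}\le e^{t^2\kappa^2/2}$ for all real $t$, which implies $\E e^{Y_u^2/(4\kappa^2)}\le\sqrt2$. By Jensen's inequality,
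\[
\exp\Big(\frac{\E\max_{|T|=s}\|Y_T\|_2^2}{4\kappa^2s}\Big)\le\frac1s\sum_u\E e^{Y_u^2/(4\kappa^2)}\le\frac{en}s .
\]
So the second term has expectation at most $2\kappa\sqrt{s\log(en/s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Implied constants may depend on $L$. Put $p=\log n$ and $\mathcal E=\|\delta_s(\Phi)\|_{L^p}<\infty$. We may assume $a\ge p$. Let $\Phi'$ be an independent copy of $\Phi$, and let $X_z=\langle\Phi z,\Phi'z\rangle$.

The diagonal entries of $\Phi^\top\Phi$ are averages of $m$ independent squares of generator entries. The off-diagonal entries contain only products of distinct generator entries. Bernstein's inequality and Theorem \ref{th:dec} therefore give
\begin{equation}\label{eq:dec}
\mathcal E\lesssim\sqrt{\frac{\log n}m}+\big\|\sup_{z\in\Sigma}|X_z|\big\|_{L^p}.
\end{equation}

Condition on $\Phi'$. Cut $z$ into $b=\lceil n/N\rceil$ consecutive pieces $z_0,\dots,z_{b-1}$ of length at most $N$, the piece $z_j$ starting at $jN$. Cut $\Phi'z$ into its $a$ pieces $y_1,\dots,y_a$ of length $N$. Pad every piece with zeros to length $M=2N$, and take Fourier transforms on $\Z_M$. Define
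\[
(\Psi z)_\gamma=v_\gamma=\big((\widehat y_i(\gamma))_i,\ (\widehat z_j(\gamma))_j\big)\in\C^{a+b},\qquad\gamma\in\Z_M,
\]
where $\C^{a+b}$ is viewed as a real Euclidean space. We have
\[
X_z=\frac1{\sqrt m}\sum_{i,j}\sum_{|h|<N}\xi^i_{h-jN}\,c_{ij}(h),\qquad c_{ij}(h)=\sum_uy_i(u+h)z_j(u).
\]
The integers $h-jN$ lie in an open interval of length at most $3n$, and each arises from at most two pairs $(j,h)$. So each generator entry occurs at most six times in this sum.

Because of the padding, $\widehat c_{ij}(\gamma)=\sqrt M\,\widehat y_i(\gamma)\overline{\widehat z_j(\gamma)}$, which is $\sqrt M$ times an entry of $v_\gamma v_\gamma^*$. Write $v'=\Psi z'$ for a second vector $z'$. Hoeffding's inequality and Parseval's identity give
\[
\|X_z-X_{z'}\|_{\psi_2}^2\lesssim\frac Mm\sum_\gamma\|v_\gamma v_\gamma^*-v'_\gamma (v'_\gamma)^*\|_F^2 .
\]
We now pass from matrices to vectors, by a comparison similar to the one in \cite{vH}. Let $v,v'$ be any two vectors, of norms $\alpha$ and $\beta$, and write $\operatorname{Re}\langle v,v'\rangle=\alpha\beta t$. Then
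\[
2\|\alpha v-\beta v'\|_2^2-\|vv^*-v'(v')^*\|_F^2\ge(\alpha^2-\beta^2)^2+2\alpha^2\beta^2(1-t)^2\ge0 .
\]
With $\Theta(z)=(\|v_\gamma\|_2v_\gamma)_\gamma$ and $M/m=2/a$, it follows that
\[
\|X_z-X_{z'}\|_{\psi_2}\lesssim a^{-1/2}\|\Theta(z)-\Theta(z')\|_2 .
\]

Let $\rho$, $\kappa$ and $Z$ be as in Proposition \ref{pr:gauss}. For $z\in\Sigma\cup\{0\}$, the weights $(\|v_\gamma\|_2)_\gamma$ have Euclidean norm at most $\rho$. Hence $\langle g,\Theta(z)\rangle\le\rho Z$ and $\|\Theta(z)\|_2\le\rho^2$. Theorem \ref{th:comp} and Proposition \ref{pr:gauss} yield
\begin{equation}\label{eq:cond}
\Big(\E\big(\sup_{z\in\Sigma}|X_z|^p\mid\Phi'\big)\Big)^{1/p}\lesssim a^{-1/2}\Big(\rho^2\sqrt{\log n}+\rho\kappa\sqrt{s\log(en/s)}\Big).
\end{equation}

It remains to average over $\Phi'$. Since $\|\Psi z\|_2^2=\|\Phi'z\|_2^2+\|z\|_2^2$, we have $\|\rho^2\|_{L^p}\le2+\mathcal E$. Next, if $\widetilde\xi^{\,i}$ denote the generators of $\Phi'$, then
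\[
\|(\Psi e_u)_\gamma\|_2^2=\frac1M\Big(1+\frac1a\sum_{i=1}^a\Big|\frac1{\sqrt N}\sum_{0\le t<N}\widetilde\xi^{\,i}_{t-u}\overline{\chi_\gamma(t)}\Big|^2\Big).
\]
The $a$ summands are independent and have bounded subexponential norms. As $a\ge p$, their average has bounded $L^p$ norm by Bernstein's inequality. Taking the maximum over the $Mn\le2n^2$ pairs $(\gamma,u)$ costs a factor $(2n^2)^{1/p}\lesssim1$. Thus $\|\kappa^2\|_{L^p}\lesssim1/N$, and so $\|\rho\kappa\|_{L^p}\lesssim\sqrt{(2+\mathcal E)/N}$.

Substituting these bounds into \eqref{eq:cond} and \eqref{eq:dec}, we obtain
\[
\mathcal E\lesssim(2+\mathcal E)\Big(\sqrt{\frac{\log n}a}+\sqrt{\frac{s\log(en/s)}m}\Big)\le(2+\mathcal E)\frac{2\delta}{\sqrt{C_L}} .
\]
For large $C_L$ this forces $\mathcal E\le\delta/e$. By Markov's inequality, $\PP(\delta_s(\Phi)>\delta)\le e^{-p}=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sharp}]
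For large $m$ we have $s\ge2$. Theorem \ref{th:lower} then gives $r(\Phi)+\log(n/m)\ge2c\log n$, with $2c=(c_\delta/A)^{10/3}$. Since $\log(n/m)\le c\log n$, the lower bound follows.

For the upper bound, take Rademacher generators, $a=\lceil C_L\delta^{-2}\log n\rceil$ and $N=\lfloor m/a\rfloor$. For large $m$ we have $aN\ge m/2$ and $s\log(en/s)\lesssim m(\log A)/A$. So Theorem \ref{th:upper} applies when $A$ is large. Appending $m-aN$ zero rows leaves $\delta_s$ unchanged and keeps the displacement rank at most $a$.
\end{proof}

\end{document}
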